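# Tightness of LP Relaxations with Many Privileged Variables: A Dichotomy for the Sherali-Adams Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear programming (LP) relaxations from the Sherali-Adams hierarchy are a standard tool for finding a most likely configuration of a graphical model. We consider binary pairwise models on a given graph in which specified edges are attractive and all other potentials are arbitrary, and we determine exactly when a fixed level of the hierarchy is guaranteed to be tight. This happens if and only if the graph is a tree-like pasting of pieces, each of which becomes attractive once a bounded number of variables are fixed. If $w$ such variables per piece are needed, then the required level lies between $\Omega(\log w)$ and $w+2$. There is a single family of obstructions: grids that are attractive everywhere except along one side. Our main step shows that these $k\times k$ grids require level $\Omega(\log k)$, although inference on them takes polynomial time. Thus, when topology and potentials are restricted together, the hierarchy misses tractable classes.

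## 1 INTRODUCTION

*Maximum a posteriori* (MAP) inference asks for a configuration of a graphical model with the highest probability. The problem is NP-hard even for binary pairwise models, so it is commonly relaxed to a linear program. The relaxation LP+$\mathcal L_r$ of Sherali and Adams (1990) optimizes over marginals that are consistent on every cluster of $r$ variables. Small clusters often give the exact answer in practice (Sontag et al., 2008), and one would like to know which models guarantee this.

The question is well understood if only the potentials are restricted (Thapper and Živný, 2016), or only the structure (Wainwright and Jordan, 2004; Carbonnel et al., 2022). In both settings, for finite-valued potentials of bounded arity and under standard complexity assumptions, every tractable class is solved by a fixed level. Weller, Rowland and Sontag (2016) called for *hybrid* characterizations, which restrict both at once. They proved that LP+$\mathcal L_3$ is tight when each block of the model has one privileged variable meeting all of its frustrated cycles. They also asked whether LP+$\mathcal L_4$ can handle two privileged variables. Weller (2016) then characterized level 3 by forbidden signed minors, and Rowland et al. (2017) studied forbidden minors at higher levels.

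Here we allow an arbitrary set of privileged variables, or more generally an arbitrary set of edges whose signs are unrestricted. We characterize the classes on which *some* fixed level is tight. Conditioning on privileged variables and pasting along a tree, the two mechanisms of Weller et al. (2016), turn out to be the only ones.

The difficulty lies in necessity. One would usually show that a graph with no good decomposition contains a hard problem, and then import a known lower bound. That approach is unavailable here, because our obstruction is a planar model that is attractive away from its outer face, and such models can be solved in polynomial time. We prove directly that they defeat every fixed level. To our knowledge, both this lower bound and the characterization are new.

The closest structural work concerns algorithms for stable sets. Our width parameter is an analog of the bipartite treewidth of Jaffke et al. (2023). Our obstruction is an analog of the parity vortex, one of the two obstructions in the grid theorem of Choi et al. (2025). Fiorini et al. (2026) give algorithms for embedded graphs with few disjoint odd faces, and survey that area.

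Definitions and the main theorem are in §2. In §3 we prove sufficiency, which is short and answers the question about $\mathcal L_4$. In §4 we prove the planar lower bound. In §5 we show that a model without the obstruction can be decomposed, which completes the proof. Two planar constructions and the polynomial-time algorithm are in the Appendix.

## 2 PRELIMINARIES

We write MAP inference as minimization of an *energy*

$$E(x)=\text{const}-\sum_{i\in V}\theta_i x_i-\sum_{(i,j)\in\mathcal E}W_{ij}x_ix_j,\qquad x\in\{0,1\}^V,$$

on a graph $G=(V,\mathcal E)$. An edge is *attractive* if $W_{ij}\ge0$ and *repulsive* otherwise. For example, the terms $|x_i-x_j|$ and $x_i(1-x_j)$ are attractive.

For $r\ge2$, a point of $\mathcal L_r$, called a *pseudomarginal*, gives a distribution on each set of at most $r$ variables, consistently under marginalization. Its energy is computed from its singleton and pairwise marginals. LP+$\mathcal L_r$ is *tight* if no pseudomarginal has energy below $\min_xE(x)$.

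Call a signed measure on configurations *$r$-positive* if it has total mass 1 and all of its marginals on at most $r$ variables are nonnegative. These marginals then form a point of $\mathcal L_r$.

### 2.1 Patterns, Minors and Width

A *pattern* is a pair $(G,U)$, where $U\subseteq\mathcal E$ is the set of *free* edges. A model on the pattern has attractive edges outside $U$, while its free edges and singleton potentials are arbitrary. The *level* $\rho(G,U)$ is the least $r\ge2$ such that LP+$\mathcal L_r$ is tight for every model on the pattern.

Recall that a model is *balanced* if it has no frustrated cycle, that is, no cycle with an odd number of repulsive edges. Equivalently, it becomes attractive after flipping some variables, and flipping does not affect tightness. Hence models that are balanced apart from a set of privileged variables are covered by taking $U$ to be the edges incident to that set.

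A *minor* of a pattern is obtained by deleting vertices or edges, contracting edges, and removing edges from $U$. Parallel edges are merged, and the merged edge is free if any of them was.

**Lemma 1.** *Taking a minor cannot increase the level.*

*Proof.* Only contraction of an edge $(i,j)$ needs an argument. Given a model on the contracted pattern, place each potential on a corresponding vertex or edge of the original pattern, and add $K|x_i-x_j|$. For large $K$ the minimum is unchanged. Any pseudomarginal lifts, with the same energy, by copying the merged variable. $\square$

A *decomposition* of $(G,U)$ is a tree decomposition of $G$, with bags $B_t$, together with sets $A_t\subseteq B_t$ of privileged variables, such that:

1. no free edge has both ends in $B_t\setminus A_t$;
2. if $t'$ is a neighbor of $t$, then $B_t\cap B_{t'}$ has at most one vertex outside $A_t$.

Its width is $\max_t|A_t|$, and $\mathrm{wd}(G,U)$ is the least width of a decomposition. The bags themselves may be arbitrarily large. If no edge is free then the width is 0, and if every edge is free then it is the treewidth.

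A pattern is *outer* if it has a planar drawing with all free edges on the outer face. Let $\Gamma_k$ be the outer pattern formed by the $k\times k$ grid whose free edges are those of the bottom row.

### 2.2 Main Result

**Theorem 2.** *There is an absolute constant $c>0$ such that every pattern satisfies*

$$c\log\big(\mathrm{wd}(G,U)+1\big)\;\le\;\rho(G,U)\;\le\;\mathrm{wd}(G,U)+2 .$$

*For any class of patterns, the following are equivalent:*

*(i) for some $r$, LP+$\mathcal L_r$ is tight for all models on all patterns of the class;*

*(ii) the class has bounded width;*

*(iii) for some $k$, no pattern of the class has $\Gamma_k$ as a minor.*

The class need not be closed under minors.

## 3 RESULTS FOR BOUNDED WIDTH

The upper bound combines conditioning with the usual threshold rounding for attractive models.

**Theorem 3.** *If $(G,U)$ has width $w$, then LP+$\mathcal L_{w+2}$ is tight for every model on it.*

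*Proof.* Let $\mu\in\mathcal L_{w+2}$. Define a distribution $p_t$ on each bag as follows. Draw $x_{A_t}$ from $\mu$, and draw $\tau$ uniformly from $[0,1]$. For $i\in B_t\setminus A_t$, set $x_i=1$ iff $\tau<\mu(x_i=1\mid x_{A_t})$.

Then $p_t$ agrees with $\mu$ on every set $A_t\cup\{i\}$ within the bag. For $i,j\in B_t\setminus A_t$,

$$p_t(x_i=x_j=1\mid x_{A_t})=\min\{\mu(x_i=1\mid x_{A_t}),\,\mu(x_j=1\mid x_{A_t})\}\ge\mu(x_i=x_j=1\mid x_{A_t}).$$

By condition 2, adjacent bags both have marginal $\mu$ on their intersection. The junction tree theorem therefore gives a global distribution with bag marginals $p_t$. Every edge lies in a bag, where either its marginal equals that of $\mu$, or it is attractive and the inequality above applies. Thus the expected energy is at most the energy of $\mu$. $\square$

A model whose blocks are almost balanced has width at most 1 after flipping: use the blocks as bags. This recovers the result of Weller et al. (2016). Using a single bag shows that LP+$\mathcal L_{w+2}$ is tight whenever deleting $w$ variables leaves a balanced model. Their question is the case $w=2$.

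## 4 RESULTS FOR PLANAR MODELS

Our key result is the following.

**Theorem 4.** $\rho(\Gamma_k)=\Omega(\log k)$.

It is convenient to allow more general interactions along the boundary. A *boundary energy of width $d$* is a function of binary variables of the form

$$F(y,v)=\sum_{t=1}^{M}g_t(y_{J_t})+\Phi(x_1,\dots,x_m,v),$$

with the following properties.

- The $g_t$ are arbitrary. Each $J_t$ is a nonempty set of at most $d$ of the variables $y$, and the sets containing any one variable are consecutive.
- The variables $x_i$, called *letters*, are among the $y$. They satisfy $x_i\in J_{t_i}$ for some $t_1<\dots<t_m$.
- $\Phi$ is an attractive pairwise energy whose graph is drawn in a disc, with the letters in order on its boundary.

The next two Lemmas, proved in Appendix §7 and §8, transfer lower bounds from boundary energies to grids.

**Lemma 5.** *For each boundary energy $F$ of width $d$, there are a model $E$ on an outer pattern with $O_d(M)+|v|$ variables and a map $\psi$ between configurations such that $E\circ\psi=F$, $\min E=\min F$, and each coordinate of $\psi$ depends on at most $d$ variables.*

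**Lemma 6.** *An outer pattern with $n$ vertices is a minor of $\Gamma_{O(n)}$.*

We shall prove the following.

**Theorem 7.** *For each large odd $a$, there are a boundary energy $F$ of width 16 and size $2^{O(a)}$, and an $\lfloor a/2\rfloor$-positive signed measure $\mu$, such that $\min F\ge1$ but $\mathbb E_\mu F\le O(a^52^{-a/2})$.*

Given this, the image of $\mu$ under $\psi$ is $\lfloor a/32\rfloor$-positive and has energy below $\min E$. Theorem 4 then follows from Lemmas 1 and 6.

**Outline.** We simulate one frustrated cycle, but store each of its bits at a random address. The relaxation can detect the frustration only by reading three suitably placed bits at once, and a small cluster does so with probability about $2^{-9a}$. This gives a signed measure of energy 0 that is nearly positive. We build the simulation so that its energy never exceeds about $2^{8a}$, which makes the small negative masses cheap to repair.

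### 4.1 Letters and Links

Set

$$n=2^{a+1},\qquad b=3a,\qquad L=2^b,\qquad N=Ln,\qquad R=an,\qquad S=9b .$$

Around the boundary, place $S$ *stages*. Each stage consists of $L$ *zones*, each zone of $R+1$ *segments*, and each segment of $n$ letters. All are numbered from 0 in boundary order. Segment 0 of a zone is its *entry*, and segment $R$ is its *exit*. A letter is *on* if it equals 1.

A setting of the letters is *legal* if each stage has exactly one *active* zone, each segment of an active zone has exactly one letter on, and all other letters are off.

A *link* consists of a left row and a right row, each of $m$ letters, together with an even number $\Delta$ satisfying $2\le\Delta\le m/2$. There are two kinds.

- In every zone, *short link* $\ell\in\{0,\dots,R-1\}$ has segments $\ell$ and $\ell+1$ as its rows. Here $m=n$ and $\Delta=2\cdot2^{\ell\bmod a}$.
- *Long link* $t\in\mathbb Z_S$ has all exit letters of stage $t$ as its left row, and all entry letters of stage $t+1$ as its right row. Here $m=N$ and $\Delta=n\cdot2^{t\bmod b}$.

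Within a link, write $x_0,\dots,x_{m-1}$ for the left row in boundary order, and $x'_0,\dots,x'_{m-1}$ for the right row in *reverse* order. The *test sets* of the link are

$$I(\delta,\tau)=\{x_p:p\ge\tau\}\cup\{x'_{p'}:p'+\delta\ge\tau\},\qquad \delta\in\{-\Delta,0,\Delta\},\quad1\le\tau\le2m .$$

In boundary order, each test set is a suffix of the left row together with a prefix of the right row.

### 4.2 The Attractive Interior

The *pyramid* on a sequence of base vertices has one vertex for each interval of the sequence, with the singleton intervals being the base vertices. It has an arc from each interval to each extension of that interval by one element. It is drawn as a triangular grid, with the prefixes on its left side and the suffixes on its right side. The *cyclic pyramid* on a cyclic sequence is defined in the same way from the proper cyclic intervals. It is drawn in a disc, with one ring for each length.

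An interval of length $h$ can be reached from all of its elements using at most $h\lceil\log_2h\rceil$ arcs in total. To see this, recurse on its two halves, and join them to the whole using $h$ more arcs.

Place a pyramid on the letters of each zone. From each zone, list its prefix vertices of lengths $1,\dots,n$ and then its suffix vertices of lengths $n,\dots,1$. Call these vertices *ports*. They appear in this order around the unused part of the disc, so we may draw there a cyclic pyramid on all the ports. The result is a planar acyclic digraph. The *canonical value* of a vertex is the OR of the letters from which it can be reached.

**Lemma 8.** *For each test set $I$ of a link with rows of length $m$, there is an attractive energy $\Phi_I$ on this graph such that*

$$\mathrm{OR}(I)\le\Phi_I\le O(m\log m)$$

*for every configuration. The first inequality is an equality if the letters are legal and all vertices take their canonical values.*

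*Proof.* Put $\Phi_\emptyset=0$. Otherwise we choose a vertex $v_I$, and a set $T$ of $O(m\log m)$ arcs containing a directed path to $v_I$ from each letter of $I$. Let

$$\Phi_I=v_I+\sum_{(u\to u')\in T}u(1-u').$$

Both inequalities follow immediately. At canonical values, $\Phi_I=v_I$.

For a short link, $I$ is an interval in one zone, and we take the corresponding vertex.

For a long link, each zone meeting $I$ does so in a suffix of its exit or a prefix of its entry. This intersection is represented by a port. Let $v_I$ be the interval running from the first to the last of these ports, which has length at most $4N$. Reaching these ports takes $O(n\log n)$ arcs per zone, and reaching $v_I$ from them takes $O(N\log N)$ more.

A letter outside $I$ can reach this $v_I$ only if the whole entry or the whole exit of its zone lies in $I$. If such a letter is on in a legal setting, then its zone is active, so some letter of $I$ is on too. Hence the canonical value of $v_I$ is $\mathrm{OR}(I)$. $\square$

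### 4.3 The Energy

Give each link a *selector* $s\in\{-1,0,1\}$, stored as the difference of two binary variables. The energy of the link is

$$\Lambda=2\sum_{\delta,\tau}\Phi_{I(\delta,\tau)}-\sum_p\big[(2s+3)p+(2-|s|)\Delta\big]x_p-\sum_{p'}(3-2s)\,p'\,x'_{p'} . \tag{1}$$

Each letter that is on subtracts between 0 and $6m$.

Suppose that $x_p$ and $x'_{p'}$ are the only letters of the link that are on, and let $u=p-p'$. Then $\sum_\tau\mathrm{OR}(I(\delta,\tau))=\max(p,p'+\delta)$, so Lemma 8 gives

$$\Lambda\ge\lambda_s(u):=|u+\Delta|+|u|+|u-\Delta|-2su-(2-|s|)\Delta . \tag{2}$$

Equality holds for legal letters and canonical values. The function $\lambda_s$ is convex and vanishes at $s\Delta$, where its one-sided slopes are $-1$ and $+1$. Therefore

$$\lambda_s(u)\ge|u-s\Delta|,\quad\text{with equality if }|u-s\Delta|\le1 . \tag{3}$$

To enforce legality, give each zone a binary activity variable $\alpha$. Introduce binary running sums $z$ for each segment and $\zeta$ for each stage, with the equations

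$$z_0=0,\quad z_{p+1}=z_p+x_p,\quad z_n=\alpha;\qquad\quad \zeta_0=0,\quad\zeta_{j+1}=\zeta_j+\alpha_j,\quad\zeta_L=1 . \tag{4}$$

Charge $K_0=12n(R+3)+1$ for each violated segment equation. In addition, charge $K_1=12N(S+2)+1$ for each violated equation of an entry, an exit or a stage. Let $F$ be the sum of these penalties and all link energies.

This is a boundary energy of width 16 and size $2^{O(a)}$. For each letter, take one set $J_t$ containing:

- the letter and its two running sums;
- the activity variable of its zone and that variable's two running sums;
- the selectors of the short links at its segment, of the two long links at its stage, and of the long link from the last stage to the first.

Call a pair (stage, segment number) a *site*. The sites form a cycle of length $S(R+1)$, which is odd. In a legal setting, each site has one letter on, and consecutive sites are joined by a long link or by a short link of an active zone.

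**Lemma 9.** *Every configuration satisfies $1\le F\le O(a^22^{8a})$.*

*Proof.* Split $F$ into a part for each zone and a global part. A zone's part consists of its short links and its $K_0$ penalties. The global part consists of the long links and the $K_1$ penalties. A violated equation in (4) is wrong by at most 2.

If a zone has $V\ge1$ violated equations, then at most $R+1+2V$ of its letters are on. Each lies in at most two short links. So the zone's part is at least $K_0V-12n(R+1+2V)\ge1$.

If $V\ge1$ of the equations carrying a $K_1$ penalty are violated, then at most $2S+4V$ entry and exit letters are on. So the global part is at least $K_1V-6N(2S+4V)\ge1$.

In a part with no violated equation, each link has either no letter on or exactly one in each row. That part is nonnegative, by (1)-(3). Hence $F\ge1$ unless all equations hold.

Suppose that they all hold, so the letters are legal. Consider the parity of the position of the letter that is on at each site. Since the cycle of sites is odd, two consecutive sites have equal parity. The right row of the link joining them is numbered in reverse, so $p-p'$ is odd for this link. As $\Delta$ is even, (2) and (3) show that the link has energy at least 1.

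For the upper bound, the four kinds of terms contribute at most the following.

| Terms | Bound |
|---|---|
| long links | $S\cdot O(N^2\log N)=O(a^22^{8a})$ |
| $K_1$ penalties | $O(SN)\cdot K_1=O(a^22^{8a})$ |
| short links | $SLR\cdot O(n^2\log n)=O(a^32^{6a})$ |
| $K_0$ penalties | $O(SLRn)\cdot K_0=O(a^32^{7a})$ |

The sum is $O(a^22^{8a})$. $\square$

### 4.4 The Pseudomarginal

**Addresses.** Choose a $b$-bit zone number for each stage. For each site, choose an $a$-bit number $\pi$, called its *pad*, and a *hidden bit* $h$. At that site, turn on letter $2\pi+h$ in the chosen zone. The *address* of the site consists of its zone number and its pad. Call the addresses *compatible* if:

- across short link $\ell$, the next pad is the bitwise complement of the previous pad, except possibly in bit $\ell\bmod a$;
- across long link $t$, the next pad is the complement of the previous pad, and the next zone number is the complement of the previous one, except possibly in bit $t\bmod b$.

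We say that the exceptional bit is *refreshed* at that link. With compatible addresses, the link between consecutive sites with hidden bits $h$ and $h'$ satisfies

$$p-p'=s\Delta+(h+h'-1),$$

where $s\in\{-1,0,1\}$ depends only on the addresses. Give the selector this value, in a fixed encoding, and set the selectors of inactive zones to 0. Complete the configuration using (4) and the canonical values. We call the result *honest*. By (2) and (3), an honest configuration has

$$F=\text{the number of consecutive pairs of sites with equal hidden bits}. \tag{5}$$

Draw compatible addresses uniformly at random. Zone numbers and pads are then independent. For each bit position, the links that refresh it cut the cycle into runs, and each run carries an independent uniform bit. Since $a$ divides $R$, any $a$ successive short links along the cycle refresh every pad bit. Since $b$ divides $S$, any $b$ successive long links refresh every bit of the zone number.

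Independently, choose a uniformly random short link number in each of the stages $0$, $3b$ and $6b$. These three *cuts* divide the cycle of sites into three *arcs*.

A *cell* is a pair of letters $\{2\pi,2\pi+1\}$ in one segment. It is *occupied* if its zone and $\pi$ form the address of its site.

**Lemma 10.** *For any three fixed cells, the probability that all are occupied and that their sites lie on three different arcs is at most $2^{-9a}$.*

*Proof.* If the event is possible, the stage numbers can be written as $t_1\in[0,3b]$, $t_2\in[3b,6b]$ and $t_3\in[6b,9b]$, modulo $9b$. If $t_1\le2b$, then $t_1$ and $t_2$ are at cyclic distance at least $b$. Otherwise $t_1$ and $t_3$ are. So two of the sites have independent uniform addresses, and their cells are both occupied with probability $2^{-2b-2a}=2^{-8a}$.

The three sites divide the cycle into three stretches. If every stretch contains at least $a$ short links, then all three pads are independent. This gives a further factor $2^{-a}$.

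Otherwise some stretch has fewer than $a$ short links. The event requires this stretch to contain a cut. That has probability at most $a/R<2^{-a}$, independently of the addresses. $\square$

**Lemma 11.** *Each variable of $F$ has at most two associated cells with the following property. For fixed compatible addresses, its value in an honest configuration can depend on the hidden bit of a site only if one of its cells is occupied and belongs to that site.*

*Proof.* Selectors, activity variables and the sums $\zeta$ depend only on the addresses. Every other variable equals the OR of a fixed set of letters. Changing a hidden bit moves the letter that is on within its cell, so we need only associate the cells that have exactly one letter in this set.

For letters, sums $z$ and vertices of zone pyramids, the set is an interval, so there are at most two such cells. For a vertex of the cyclic pyramid, the set consists of whole segments and at most two further pieces. Each piece is a prefix or a suffix of a segment, and so contributes at most one such cell. $\square$

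*Proof of Theorem 7.* Fix the addresses and the cuts. Let the hidden bits alternate along each arc. There are 8 ways to do this, with one binary choice per arc. Since the cycle is odd, (5) gives $F=1$ for six of these honest configurations and $F=3$ for the other two.

Give mass $1/4$ to each of the six, and mass $-1/4$ to each of the two. Averaging over addresses and cuts yields a signed measure $\nu$ of total mass 1, with

$$\mathbb E_\nu F=\tfrac14(6\cdot1-2\cdot3)=0 .$$

Let $r=\lfloor a/2\rfloor$, and let $C$ be an event that specifies the values of at most $r$ variables. For fixed addresses and cuts, suppose that $C$ does not depend on the choice made on some arc. Reversing that choice maps the two negative configurations to distinct positive ones, and preserves $C$. So $C$ has nonnegative mass. In every case, its mass is at least $-1/2$.

By Lemma 11, $C$ can depend on all three choices only if three of its at most $2r$ cells are occupied and lie on different arcs. Lemma 10 now gives

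$$\nu(C)\ge-\frac12\binom{2r}{3}2^{-9a}\ge-r^32^{-9a}.$$

Let $\epsilon=r^32^{r-9a}$, and let $\mu=(1-\epsilon)\nu+\epsilon\,\upsilon$, where $\upsilon$ is the uniform distribution on all configurations. Since $\upsilon(C)\ge2^{-r}$, the measure $\mu$ is $r$-positive. By Lemma 9, $\min F\ge1$, whereas

$$\mathbb E_\mu F=\epsilon\,\mathbb E_\upsilon F\le O(a^52^{-a/2}).\qquad\square$$

### 4.5 Remarks

Hiding a bit behind an address is reminiscent of the index gadget of Raz and McKenzie (1999). Repairing a nearly feasible solution with a little uniform noise is also a known device; see Raghavendra and Steurer (2009). The issue here is to make the repair affordable in the plane. Two addresses carry $8a$ bits, which only matches the cost of the long links. The zones supply the additional factor $2^{-a}$ in Lemma 10 at negligible cost.

The lower bound is not explained by computational hardness. We prove the following in Appendix §9.

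**Proposition 12.** *MAP inference for models on the patterns $\Gamma_k$ can be performed in polynomial time.*

## 5 DECOMPOSITION RESULTS

In this Section, we show that the grids $\Gamma_k$ are the only obstructions to small width.

**Theorem 13.** *A pattern with no $\Gamma_k$ minor has width at most polynomial in $k$.*

A *separation* $(C,D)$ has $C\cup D=V$ and no edge between $C\setminus D$ and $D\setminus C$. Its *order* is $|C\cap D|$. A *tangle* $\mathcal T$ of order $\theta$ contains one of $(C,D)$ and $(D,C)$ for each separation of order less than $\theta$. The first side of each member is called *small*, and no three subgraphs induced by small sides may cover $G$. We use four published results.

**(a)** Define the *rank* of a vertex set $X$ to be the least order of $(C,D)\in\mathcal T$ with $X\subseteq C$, or $\theta$ if there is none. This is the rank function of a matroid (Robertson and Seymour, 1991, §12).

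**(b)** There is a polynomial $K$ such that every tangle of order at least $K(g)$ *controls* a $g\times g$ grid minor. This means that no member of the tangle of order less than $g$ has an entire row of branch sets in its small side. The result is due to Robertson and Seymour (1991). The polynomial bound rests on Chekuri and Chuzhoy (2016); see Kawarabayashi et al. (2020, §14) or Gorsky et al. (2025).

**(c)** Suppose that $X$ is independent in the matroid, $|X|=z$, and the tangle controls a grid of side greater than $3z^2$. Then $G$ has a $z\times z$ grid minor in which each branch set along one side contains a vertex of $X$ (Marx et al., 2017, 2.1 and the proof of 2.2).

**(d)** Let $Y$ be a vertex set in a multigraph whose edges are labeled 0 or 1. Consider the paths of odd total label that join distinct vertices of $Y$. Either there are $q$ vertex-disjoint such paths, or at most $2q-2$ vertices meet them all (Chudnovsky et al., 2006).

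Assume $k\ge2$, and set $m=4k^3$, $g=12m^2+1$ and $\theta=\max(g,K(g))$.

**Lemma 14.** *Let $\mathcal T$ be a tangle of order $\theta$ in $G$. If $m$ disjoint free edges have an independent set of $2m$ ends, then $(G,U)$ has a $\Gamma_k$ minor.*

*Proof.* Apply (c) and contract the branch sets. We obtain a $2m\times2m$ grid in which the free edges form a matching on the bottom row. View these edges as intervals.

Suppose first that $k$ of the intervals, $[a_1,b_1],\dots,[a_k,b_k]$ from left to right, are disjoint. Use these free edges, and contract the bottom row between each $b_i$ and $a_{i+1}$. Together with the columns $a_1,b_1,\dots,b_{k-1}$ and the next $k-1$ rows, this gives $\Gamma_k$.

Otherwise, more than $4k^2$ of the intervals share a point. By the Erdős-Szekeres theorem, $2k$ of them have $a_1<\dots<a_{2k}$ and monotone right ends $b_1,\dots,b_{2k}$. All of these right ends lie to the right of $a_{2k}$. For each $i\le k$, follow the free edge from $a_{2i-1}$ to $b_{2i-1}$, the bottom row to $b_{2i}$, and the free edge to $a_{2i}$. These paths are disjoint. Contract each to a single free edge, and apply the first case to the intervals $[a_{2i-1},a_{2i}]$. $\square$

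Write $\partial H$ for the set of neighbors of a vertex set $H$ that lie outside $H$.

**Lemma 15.** *Suppose that $(G,U)$ has no $\Gamma_k$ minor, and let $\mathcal T$ be a tangle of order $\theta$. Then there are disjoint vertex sets $A$ and $Q$ such that $|A|\le6m-2$ and $G[Q]$ has no free edge. Moreover, each component $H$ of $G-A-Q$ has at most one neighbor in $Q$, and $(H\cup\partial H,V\setminus H)\in\mathcal T$.*

*Proof.* Take the grid minor given by (b). In each row, choose a path through all of its branch sets in order, and a vertex of this path in the middle column. Let $Y$ be the set of these $g$ vertices.

Consider $(C,D)\in\mathcal T$ of order $s\le6m$. Some row avoids $C\cap D$, and by (b) it lies in $D\setminus C$. So does every column avoiding $C\cap D$. Hence each row path meets $D\setminus C$ on both sides of its vertex in $Y$. It follows that

$$|Y\cap C|\le s\qquad\text{and}\qquad|Y\setminus D|\le s/2 . \tag{6}$$

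Label all edges 0, and add a parallel copy labeled 1 to each free edge. Apply (d) with $q=3m$.

Suppose that we obtain $3m$ disjoint paths. Choose a free edge on each, and let $X$ be the set of their $6m$ ends. Removing these edges leaves $6m$ disjoint paths from $X$ to $Y$. If $(C,D)\in\mathcal T$ has order $s\le6m$ and $X\subseteq C$, then each of these paths meets $C\cap D$ or ends in $Y\setminus D$. By (6), $6m\le3s/2$. Thus $X$ has rank at least $4m$.

Take a maximal subset of the chosen edges whose ends are independent, and let $f$ be its size. By maximality, adding the ends of any other chosen edge raises the rank by at most 1. Submodularity gives $4m\le2f+(3m-f)$, so $f\ge m$. This contradicts Lemma 14.

Therefore a set $A$ of at most $6m-2$ vertices meets every path that joins two vertices of $Y$ and uses a free edge. Add to $G-A$ a new vertex $o$ adjacent to all of $Y\setminus A$. Let $Q$ consist of the other vertices of the blocks containing $o$.

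Every edge of $G[Q]$ lies on a cycle through $o$, so it is not free. By the block structure, each component $H$ of $G-A-Q$ has at most one neighbor in $Q$. Its separation therefore has order less than $6m$. Finally, $Y\subseteq V\setminus H$, so (6) shows that $V\setminus H$ is not the small side. $\square$

*Proof of Theorem 13.* We use the standard recursion from graph minor theory. We prove by induction on $|V|$ that, for any set $Z$ of at most $3\theta-2$ vertices, there is a decomposition of width at most $4\theta$ with $Z\subseteq A_t$ for some node $t$, called its root.

If $|V|\le4\theta$, use one bag with all vertices privileged. Otherwise enlarge $Z$ to size $3\theta-2$.

Suppose that a separation $(C,D)$ of order less than $\theta$ has at least $\theta$ vertices of $Z$ on each side. Then both sides are proper subsets of $V$. Apply induction to $G[C]$ with the set $(Z\setminus D)\cup(C\cap D)$, which has size at most $3\theta-3$, and symmetrically to $G[D]$. Attach both roots to a new bag $Z\cup(C\cap D)$, all of whose vertices are privileged.

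If there is no such separation, then the separations $(C,D)$ of order less than $\theta$ with $|Z\cap C|<\theta$ form a tangle, because three small sides cannot cover $Z$. Apply Lemma 15, and take the root bag $Z\cup A\cup Q$ with privileged set $Z\cup A$.

For each component $H$ of $G-A-Q$, the set $H\cup\partial H$ contains fewer than $\theta$ vertices of $Z$. We may therefore apply induction to $G[H\cup\partial H]$ with the set $(Z\cap H)\cup\partial H$. Attach the resulting root to the new one. The two bags intersect in $(Z\cap H)\cup\partial H$. This set is privileged in the child and has at most one vertex outside $Z\cup A$, so both conditions of §2.1 hold. $\square$

*Proof of Theorem 2.* The upper bound is Theorem 3. By Theorem 13, a pattern of large width $w$ has a $\Gamma_k$ minor with $k=w^{\Omega(1)}$. Lemma 1 and Theorem 4 then give the lower bound. For the equivalence, (ii) implies (i) by Theorem 3, (i) implies (iii) by Lemma 1 and Theorem 4, and (iii) implies (ii) by Theorem 13. $\square$

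### 5.1 Application to Prescribed Signs

A *signed graph* prescribes the sign of every edge weight, with zero allowed. The magnitudes and the singleton potentials remain arbitrary.

**Corollary 16.** *Let a class of signed graphs be closed under making a repulsive edge attractive. A fixed level is tight on the class iff the patterns obtained by declaring the repulsive edges free have bounded width.*

*Proof.* By the closure assumption, the signed graphs and the patterns admit the same models. Apply Theorem 2. $\square$

## 6 DISCUSSION

We have characterized when a fixed level of the Sherali-Adams hierarchy is tight for binary pairwise models that are balanced outside a given set of variables or edges. Almost balanced models, with a bounded number of privileged variables and pasted along a tree, account for every such class. Theorem 4 and Proposition 12 also show that, in the hybrid setting, tightness at a fixed level is strictly stronger than tractability.

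Our characterization does not cover all classes of signed graphs, and the closure assumption in Corollary 16 cannot simply be dropped. Planar signed graphs with two frustrated faces have no odd-$K_4$ minor, so LP+$\mathcal L_3$ is tight on them (Weller, 2016). Yet their width is unbounded (Choi et al., 2025). The next cases to settle are planar models with four frustrated faces, and projective-planar models with no frustrated face.

We also do not know whether $\rho(\Gamma_k)=O(\log k)$, or whether a fixed level of a semidefinite hierarchy is tight on these grids. Our argument repairs negative probabilities, but it does not produce a positive semidefinite moment matrix.

## APPENDIX: SUPPLEMENTARY MATERIAL

This Appendix contains the proofs of Lemma 5 (§7), Lemma 6 (§8) and Proposition 12 (§9).

## 7 Simulating a Boundary Energy

Call a set of configurations *definable* on a pattern if it is the set of minimizers of some model on that pattern. A nonempty intersection of definable sets is definable, by adding their energies. The minimizers of a linear function within a definable set are also definable, by adding a small multiple of that function. We can fix a variable, and we can impose $u\le u'$ or $u=u'$ across an attractive edge.

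**Columns.** Encode a state $q\in\{1,\dots,Q\}$ by a column of variables $c_1\le\dots\le c_{Q-1}$, drawn from bottom to top, where $c_i=1$ iff $q\le i$. This is the usual threshold encoding (Ishikawa, 2003). Every real function of $q$ is affine in the column.

**Reversals.** For $2\le j\le Q$, we connect a column $c$ to a column $c'$ on its right so that the states $1,\dots,j$ are reversed and the others are unchanged.

Between the columns, draw a pyramid on new variables $u_1,\dots,u_j$. Below it, draw a path of free edges through new variables $z_0,\bar z_0,z_1,\bar z_1,\dots,z_j$. Fix $z_0=0$, and for $i=1,\dots,j$ add the terms

$$(z_{i-1}+\bar z_{i-1}-1)^2+(z_i+\bar z_{i-1}-1-u_i)^2 .$$

Their only repulsive edges lie on the path. They vanish exactly when $\bar z_{i-1}=1-z_{i-1}$ and $z_i=z_{i-1}+u_i$, which is possible iff at most one $u_i$ equals 1.

Impose $v\le v'$ along every arc $v\to v'$ of the pyramid. The vertex $v_I$ of each interval $I$ then satisfies $v_I\ge\sum_{i\in I}u_i$. Minimizing the sum of these differences makes them all zero.

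For $i\le j$, equate $c_i$ with the prefix vertex of length $i$, and $c'_i$ with the suffix vertex of length $i$. If $i=j=Q$, fix the top vertex to 1 instead. For $j<i<Q$, equate $c_i$ with $c'_i$ above the pyramid. The drawing is planar.

The constraints force $u_i=1$ iff $q=i$. Hence $c'$ encodes $j+1-q$ if $q\le j$, and $q$ otherwise. All variables of the gadget are determined by $q$. Reversals of initial segments generate every permutation, so $O(Q)$ gadgets in series realize any reordering of the states.

**Blocks.** For each $J_t$, build a row of such gadgets whose states are the assignments to $J_t$. Place these blocks from left to right.

In the last column of block $t$ and the first column of block $t+1$, order the states lexicographically. In both columns make the variables of $J_t\cap J_{t+1}$ most significant, in the same order. Each column then contains, as a subsequence, the threshold encoding of the assignment to the shared variables. Equate the two subsequences by noncrossing edges.

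**Letters.** In block $t_i$, for each state $\sigma$ in which letter $x_i$ is 0, include a column in which $\sigma$ is ordered last. The top variable of this column is 0 exactly in state $\sigma$. Place a vertex $x_i$ above the block, and require it to be at most each of these top variables. It is then at most the value of the letter in the current state. Minimizing the difference, which is a linear function, forces equality.

We have now defined a set of configurations in bijection with the assignments to $y$. Each variable is a function of one $y_{J_t}$. Together with the identity on $v$, this gives $\psi$.

Let $E_0$ be an energy with minimum 0 that defines this set. Write each $g_t$ as an affine function of a column in block $t$. Draw the disc of $\Phi$ above the letters, and set $E=KE_0+\sum_tg_t+\Phi$. Then $E\circ\psi=F$, and $\min E=\min F$ for large $K$. Nothing is drawn below the paths of free edges, so the pattern is outer. This proves Lemma 5. $\square$

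## 8 Placing an Outer Pattern in a Grid

Add a vertex $o$ in the outer face. Replace each free edge $(i,j)$ by two paths of length 2, from $i$ to $o$ and from $j$ to $o$, drawn consecutively around $o$. Add edges to obtain a triangulation. As its outer face, choose a face at $o$ that does not lie between the two paths of any one free edge.

By Tamassia and Tollis (1986), this plane graph has a visibility representation on an $O(n)\times O(n)$ grid that respects the embedding. Vertices are horizontal segments, edges are vertical segments, and $o$ is the unique lowest segment. This is a minor model in which the edges at $o$ reach the bottom row in their order around $o$.

Discard the edges added in the triangulation. Of the segment for $o$, keep only the piece between the two paths of each free edge. Each free edge is now represented by a path that uses the bottom row, and these paths are internally disjoint. Contracting each of them to one bottom-row edge proves Lemma 6. $\square$

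## 9 A Polynomial-Time Algorithm for $\Gamma_k$

We adapt the dual-flow approach to stable sets of Conforti et al. (2020) and Fiorini et al. (2021). Let $B$ be the outer cycle of the grid, and let $I$ be the set of interior vertices. Apart from terms on the vertices and edges of $B$, the energy is

$$\sum_{(i,j)\notin\mathcal E(B)}c_{ij}|x_i-x_j|+\sum_{i\in I}h_ix_i,\qquad c\ge0 .$$

**Removing interior fields.** By minimum cuts, compute the least interior minimizers $x^0$ and $x^1$ for the boundary settings $x_B\equiv0$ and $x_B\equiv1$. By submodularity, the least minimizer for any boundary setting lies between them. Substitute the values of all variables on which $x^0$ and $x^1$ agree, keeping those vertices in the grid with zero potentials.

In the resulting model, the constant interior is optimal for each of the two constant boundary settings. Hence, for every $X\subseteq I$, the quantity $|\sum_{i\in X}h_i|$ is at most the total weight $c$ of the edges leaving $X$. By max-flow min-cut, there is an antisymmetric flow $\phi$ with $|\phi_{ij}|\le c_{ij}$ and net outflow $h_i$ at each $i\in I$. Up to terms on $B$, the energy therefore equals

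$$D(x)=\sum(c_{ij}+\phi_{ij})\max(x_i-x_j,0),$$

where the sum is over both orientations of each edge not on $B$. All coefficients are nonnegative.

**Domain walls.** Give length $c_{ij}+\phi_{ij}$ to the dual arc that crosses $(i,j)$ with $i$ on its left. Fix $x_B$. The boundary edges at which its value changes are alternately sources and sinks for walls that keep the value 1 on their left. We claim that the minimum of $D$ equals the least total dual distance of a noncrossing pairing of sources with sinks.

In one direction, the walls of any configuration split into noncrossing source-to-sink walks and closed walks, of total length $D(x)$.

Conversely, superpose shortest paths for any pairing. Flow is conserved at each inner face, so the net flows across edges are the differences of an integer function on the vertices that extends $x_B$. Its $D$-value is at most the total length of the paths. Truncating this function to $\{0,1\}$ does not increase $D$. This proves the claim.

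**Dynamic programming.** Cut $B$ open at a vertex. For each subpath and each common value of its two ends, compute the least cost of an assignment whose changing edges are paired, without crossings, inside that subpath. The cost includes the boundary terms and the distances between paired edges.

The first edge of the subpath either does not change value, or is paired with a later edge. In the second case, the problem splits into the subpath between the two edges and the subpath after them. This gives $O(|B|^3)$ transitions. Backtracking, followed by one minimum cut for the interior, recovers an optimal configuration. This proves Proposition 12. $\square$
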